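\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{High-dimensional Asymptotics of VAEs without Replicas:\\
An Elementary Proof and an Explicit Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational autoencoder (VAE) can fail by ignoring its latent variables, and whether it does so depends on the amount of training data. For a linear VAE with weight decay on spiked covariance data, Ichikawa and Hukushima described this dependence by a finite-dimensional extremum problem, obtained with the non-rigorous replica method. This note proves their formula, with its misprints corrected, for any fixed numbers of latent variables and spikes. The proof has three short steps. Two matrix inequalities solve the training problem exactly. A triangle inequality on a bidiagonal form of the data gives the leading eigenvalues and overlaps. A $2\times2$ calculation shows that the resulting limit solves the extremum problem. No limit theorem of random matrix theory is assumed, and the saddle-point equations reduce to a minimization in one variable.
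\end{abstract}

\section{Introduction}
A VAE \citep{kingma} is trained to reconstruct its input while keeping the law of its latent code close to a prior. The beta-VAE \citep{higgins} weights the second goal by a parameter $\beta$, and varying $\beta$ traces a rate-distortion (RD) curve \citep{alemi}. When $\beta$ is too large, the code carries no information about the input. This is called posterior collapse.

Ichikawa and Hukushima \citep{IH} studied these effects in a linear VAE whose sample size is proportional to its dimension. Their main result, Claim 5.2, says that the limiting summary statistics of the trained model, and hence its signal recovery error, come from a stationary point of an explicit potential. They derive it from a replicated partition function, using a replica-symmetric ansatz and a continuation to zero replicas. They state that this is not a rigorous proof, and we know of no other derivation.

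\paragraph{Contributions}
We prove the result as Theorem~\ref{thm:main}. The idea is to find the trained model first and to check the saddle-point equations afterwards.
\begin{itemize}
\item For almost every dataset and any weight decay, each active latent variable follows one principal direction. Its amplitude minimizes a function of one variable (Lemma~\ref{lem:min}).
\item One inequality bounds the sample variance in any direction by a function of its overlap with the signal. Together with explicit test vectors, it gives the leading eigenvalues and overlaps above, at, and below the detection threshold (Lemma~\ref{lem:spec}).
\item At the resulting limit, the saddle-point equations split into $2\times2$ blocks, which the quadratic formula solves (Appendix~\ref{app:saddle}).
\end{itemize}
The argument also identifies which stationary point describes the trained model. Section~\ref{sec:formulae} lists the differences from the printed statement, including two degenerate cases.

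\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max(a,0)$. A scalar added to a matrix stands for that multiple of the identity. Limits of random quantities and $o(1)$ terms are in probability unless stated otherwise.

\section{Related work}
\paragraph{Linear VAEs}
Without weight decay, the optimum of a linear VAE is known to be a thresholded principal component analysis (PCA) \citep{dai,lucas,wang}. That a diagonal posterior covariance forces orthogonal decoder columns is shown in \citep{lucas}, and our use of Hadamard's inequality is a form of this idea. Weight decay in deterministic linear autoencoders is treated in \citep{kunin}. Lemma~\ref{lem:min} handles both penalties together, by the summation by parts familiar from proofs of von Neumann's trace inequality. A collapse criterion based on local stability appears in \citep{li}.

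\paragraph{High-dimensional asymptotics of spiked matrices}
The limits in Lemma~\ref{lem:spec} are those of the well-known Baik--Ben Arous--P\'ech\'e transition \citep{bbp,paul,nadler,bgn}. Without weight decay, one could approach the summary statistics by combining these results with \citep{wang}. That route rests on the Marchenko--Pastur law and resolvent estimates, and it does not address the replica potential. We instead use the bidiagonal reduction of Gaussian matrices \citep{trotter,de}, in the block form for several spikes due to Bloemendal and Vir\'ag \citep{bv}. Bounding the variance at fixed overlap is an idea from Gaussian comparison arguments such as \citep{mr}; here the triangle inequality suffices. General methods for non-convex empirical risks, such as the Kac--Rice analysis of \citep{ms}, are not needed.

\section{Background}
\subsection{Variational autoencoders}
Given an encoder $q(z|x)$, a decoder $p(x|z)$ and a prior $p(z)$, the beta-VAE loss at $x$ is
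\[
\mathcal L(x)=\E_{q(z|x)}[-\log p(x|z)]+\beta\,D_{\rm KL}[q(z|x)\,\|\,p(z)].
\]
The averages over $x$ of the first term and of the divergence are the distortion $\mathsf{Dist}$ and the rate $\mathsf{Rate}$.

\subsection{Matrix inequalities}
Besides the min-max characterization of eigenvalues, we use two textbook facts \citep{hj}.

\emph{Hadamard.} If $H$ is positive definite, then $\det H\le\prod_l H_{ll}$, with equality only if $H$ is diagonal.

\emph{Ky Fan.} If $H$ is symmetric with eigenvalues $h_1\ge h_2\ge\cdots$ and $u_1,\dots,u_j$ are orthonormal, then $\sum_{l\le j}u_l^\top Hu_l\le\sum_{l\le j}h_l$. If $h_j>h_{j+1}$, equality holds only when $u_1,\dots,u_j$ span the top $j$-dimensional eigenspace.

\section{Setting}
\paragraph{Data model}
The training data are
\[
x^i=\sqrt{\rho/d}\,W^*c^i+\sqrt\eta\,\nu^i\in\R^d,\qquad i=1,\dots,n,
\]
where $\rho,\eta>0$ and $U=W^*/\sqrt d\in\R^{d\times k^*}$ has orthonormal columns. All $c^i$ and $\nu^i$ are independent, and $\nu^i\sim\mathcal N(0,I_d)$. The $c^i$ have any fixed law with $\E cc^\top=I_{k^*}$; the calculation in \citep{IH} takes them standard Gaussian. Put $S=n^{-1}\sum_i x^ix^{i\top}$.

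\paragraph{VAE model}
For $W,V\in\R^{d\times k}$ and a positive diagonal matrix $D$, take
\[
p(x|z)=\mathcal N(Wz/\sqrt d,\sigma^2I_d),\qquad q(z|x)=\mathcal N(V^\top x/\sqrt d,D),\qquad p(z)=\mathcal N(0,I_k).
\]

\paragraph{Training algorithm}
Fix $\beta>0$ and $\lambda\ge0$. Let $(\hat W,\hat V,\hat D)$ be any measurably chosen global minimizer of
\[
\mathcal R(W,V,D)=\sum_{i=1}^n\mathcal L(x^i)+\frac\lambda2\left(\|W\|_F^2+\|V\|_F^2\right).
\]
Up to an additive constant, multiplying $\mathcal R$ by $\sigma^2$ turns $(\beta,\lambda,\sigma^2)$ into $(\sigma^2\beta,\sigma^2\lambda,1)$. We therefore lose nothing by setting $\sigma^2=1$. If $\lambda=0$, the component of $V$ in $\ker S$ does not enter $\mathcal R$, and we take it to be zero. A subscript $0$ on $\mathcal R$ or $\mathsf{Dist}$ denotes the value at the collapsed model $(0,0,I_k)$.

\paragraph{Evaluation metrics}
The summary statistics and the signal recovery error are
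\[
G_d=\frac1d[\hat W\ \hat V]^\top[\hat W\ \hat V],\qquad
\psi_d=\frac1d[\hat W\ \hat V]^\top W^*,\qquad
\varepsilon_g=\frac1d\,\E\Big\|\sqrt\rho\sum_{l\le k^*}W^*_lc_l-\sum_{l\le k}\hat W_lc_l\Big\|^2 .
\]
Here $W^*_l,\hat W_l$ are columns, and the expectation is over the data and fresh independent standard Gaussians $c_l$.

These quantities need a labeling convention. Signed permutations of the latent variables preserve $\mathcal R$. Moreover, for Gaussian $c$ the data have the same law under $W^*$ and $W^*O$ for every orthogonal $O$. We order the columns of $\hat W$ by decreasing norm and evaluate $\psi_d$ and $\varepsilon_g$ after \emph{alignment}, that is, with $W^*O$ in place of $W^*$ for a suitable data-dependent orthogonal $O$. For $k^*=1$ this is a choice of sign.

\paragraph{High-dimensional limit}
We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and all other parameters fixed. Write $\theta=\rho/\eta$ and $\tau=\lambda/\alpha$.

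\section{Asymptotic formulae}\label{sec:formulae}
The potential of \citep{IH} is a function of symmetric $2k\times2k$ matrices $G,g,\hat G,\hat g$ and $2k\times k^*$ matrices $\psi,\hat\psi$. Write
\[
G=\begin{pmatrix}Q&R\\R^\top&E\end{pmatrix},\quad
\psi=\begin{pmatrix}m\\b\end{pmatrix},\quad
A=\eta\begin{pmatrix}0&I_k\\I_k&-(Q+\beta)\end{pmatrix},\quad
T=(I-Ag)^{-1}A,\quad \Gamma=G+\theta\psi\psi^\top .
\]
With the corrections listed below, the potential is
\begin{equation}\label{eq:Phi}
\Phi=\tr[g\hat g+2\psi\hat\psi^\top-G\hat G]-\tr[(\hat G+\lambda)^{-1}(\hat g+\hat\psi\hat\psi^\top)]-\alpha\tr[T\Gamma]+\alpha\beta\sum_{l=1}^k\log\frac{Q_{ll}+\beta}{\beta}.
\end{equation}

Its relevant stationary point is built from two scalar functions. The first is
\[
\Lambda(x)=\eta\left(\sqrt{1+\theta x}+\sqrt{(1-x)/\alpha}\right)^2,\qquad 0\le x\le1 .
\]
Since $\sqrt\Lambda$ is strictly concave, differentiation shows that its unique maximizer is $x_*=(\alpha\theta^2-1)_+/(\alpha\theta^2+\theta)$. Set $\mu_l=\sqrt{x_*}$ for $l\le k^*$ and $\mu_l=0$ for $l>k^*$, and let
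\begin{equation}\label{eq:s}
s_l=\Lambda(\mu_l^2)=\begin{cases}\eta(1+\theta)\big(1+\frac1{\alpha\theta}\big),&\mu_l>0,\\[2pt] \eta(1+\alpha^{-1/2})^2,&\mu_l=0.\end{cases}
\end{equation}
The second is
\begin{equation}\label{eq:phi}
\varphi(q,s)=\min_{r\in\R}\Big\{\beta\log(1+q/\beta)+\tau(q+r^2)-2s\sqrt q\,r+s(q+\beta)r^2\Big\}
=\beta\log(1+q/\beta)+\tau q-h(q,s),
\end{equation}
where $h(q,s)=qs^2/((q+\beta)s+\tau)$ and $h(q,0)=0$. Let $q_l\ge0$ minimize $\varphi(\cdot,s_l)$, and put $t_l=q_l+\beta$ and $r_l=s_l\sqrt{q_l}/(t_ls_l+\tau)$. By Proposition~\ref{prop:scalar}, $q_l$ is unique except at no more than one value of $s_l$, which we call a \emph{tie}. Define
\begin{equation}\label{eq:sol}
\begin{gathered}
Q=\diag(q_l),\qquad R=\diag(\sqrt{q_l}\,r_l),\qquad E=\diag(r_l^2),\\
m_{ll^*}=\delta_{ll^*}\mu_l\sqrt{q_l},\qquad b_{ll^*}=\delta_{ll^*}\mu_lr_l,\qquad
f=\frac\alpha2\sum_{l=1}^k\varphi(q_l,s_l).
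\end{gathered}
\end{equation}

\begin{theorem}[Asymptotics of the trained VAE]\label{thm:main}
Let $k,k^*\ge1$, $\alpha,\beta,\rho,\eta>0$ and $\lambda\ge0$, and let $G,\psi,f$ be given by Eq.~\eqref{eq:sol}.
\begin{enumerate}
\item[(a)] In $L^1$, $(\min\mathcal R-\mathcal R_0)/d\to f$. If there is no tie, then after alignment $(G_d,\psi_d)\to(G,\psi)$ in $L^1$, and
\begin{equation}\label{eq:eg}
\varepsilon_g\to k^*\rho-2\sqrt\rho\sum_{l,l^*}m_{ll^*}+\sum_{l,j}Q_{lj}.
\end{equation}
At a tie, the distance from $(G_d,\psi_d)$ to the finite set of pairs given by Eq.~\eqref{eq:sol} tends to zero in $L^1$.
\item[(b)] If $(\lambda,\alpha)\ne(0,1)$, every such pair $(G,\psi)$ extends to a stationary point $(G,g,\psi,\hat G,\hat g,\hat\psi)$ of $\Phi$, and $f=\Phi/2$ there. If $(\lambda,\alpha)=(0,1)$, then $\Phi$ has no stationary point, and $(G,\psi,f)$ is the limit of these solutions as $\lambda\downarrow0$.
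\end{enumerate}
\end{theorem}

The potential is invariant under $(\psi,\hat\psi)\mapsto(\psi O,\hat\psi O)$. Alignment therefore only selects one point on an orbit of stationary points. Claim 5.3 of \citep{IH} takes the following explicit form.

\begin{corollary}\label{cor:rd}
If there is no tie, then on the training set
\[
\mathsf{Rate}\to\frac12\sum_l\Big(s_lr_l^2+\frac\beta{t_l}-1+\log\frac{t_l}\beta\Big),\qquad
\mathsf{Dist}-\mathsf{Dist}_0\to\frac12\sum_l\Big(q_ls_lr_l^2+\frac{q_l\beta}{t_l}-2s_l\sqrt{q_l}\,r_l\Big).
\]
On fresh data, the explicit factors $s_l$ become $\eta+\rho\mu_l^2$. These limits are functions of $(G,g,\psi)$ at the stationary point in (b).
\end{corollary}

The proofs are in Appendix~\ref{app}.

\paragraph{Relation to the printed formula}
The statement in \citep{IH} uses $B=-\sqrt\theta A\psi$, for which
\[
\tr\big[AG-\sqrt\theta\,\psi^\top B+(I-Ag)^{-1}(AGA+BB^\top)g\big]=\tr[T\Gamma].
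\]
We have dropped an additive constant from the potential and made the following corrections.
\begin{itemize}
\item The term $\alpha\tr[T\Gamma]$ has a minus sign, and the logarithm has a factor $\beta$. Both agree with the rank-one saddle-point equations in Appendix C.3 of \citep{IH}. With the printed sign, stationarity for $k^*=1$ would give $G-\psi\psi^\top=-\alpha gT\Gamma Tg\preceq0$, which contradicts (a) whenever $Q\ne0$.
\item The matrix $\hat\psi^\top(\hat G+\lambda)^{-1}\hat\psi$ enters through its trace rather than the sum of its entries, because the columns of $W^*$ are orthogonal. The two agree for $k^*=1$.
\item Eq.~\eqref{eq:eg} has a factor $\sqrt\rho$, as in Appendix C.4 of \citep{IH}. The normalization is $W^{*\top}W^*=dI$, as the scaling of $m$ requires.
\end{itemize}
The printed statement does not discuss alignment, ties, or the point $(\lambda,\alpha)=(0,1)$. At a tie several solutions have the same value $f$, and we do not compute the probability with which each is selected.

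\section{Results}
\subsection{Phase diagram}
\begin{proposition}\label{prop:scalar}
There is a threshold $s_c=s_c(\beta,\tau)\in[\beta,\infty)$ such that $\varphi(\cdot,s)$ has the unique minimizer $0$ for $s<s_c$, and a unique minimizer, which is positive, for $s>s_c$. For $\tau=0$, the unique minimizer is $(s-\beta)_+$ for every $s>0$.
\end{proposition}

The three phases of \citep{IH} can now be read off from Eq.~\eqref{eq:sol}.
\begin{itemize}
\item Learning phase ($m\ne0$, $Q\ne0$): $s_1>s_c$ and $\alpha>\eta^2/\rho^2$.
\item Overfitting phase ($m=0$, $Q\ne0$): $s_1>s_c$ and $\alpha\le\eta^2/\rho^2$.
\item Regularized phase ($m=0$, $Q=0$): $s_1<s_c$.
\end{itemize}
The boundary between the first two is the detection threshold of PCA. The limiting rate vanishes exactly when $Q=0$.

\subsection{Large dataset limit and RD curve}
Let $k=k^*$ and $\alpha\to\infty$. Then $\tau\to0$, $\mu_l\to1$ and $s_l\to\rho+\eta$, so $q_l\to q=(\rho+\eta-\beta)_+$. The limits above become
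\[
\varepsilon_g=k(\sqrt\rho-\sqrt q)^2,\qquad \mathsf{Rate}=\frac k2\log(1+q/\beta),\qquad \mathsf{Dist}-\mathsf{Dist}_0=-\frac{kq}2 .
\]
Thus collapse occurs exactly when $\beta\ge\rho+\eta$, and the error is smallest at $\beta=\eta$. For $k=1$, the distortion in \citep{IH} is normalized by $\mathsf{Dist}_0=(\rho+\eta)/2$. This gives $\mathsf{Dist}=\min(\beta,\rho+\eta)/2$ and the Gaussian RD curve $\mathsf{Rate}=\frac12\log\frac{\rho+\eta}{2\,\mathsf{Dist}}$. These are Claims 6.1 and 6.2 of \citep{IH}.

\section{Conclusion}
The replica solution of the linear VAE consists of two scalar optimizations. Maximizing $\Lambda$ gives the variance and signal overlap of the learned directions, independently of $\beta$ and $\lambda$. Minimizing $\varphi$ gives their amplitudes and decides whether they collapse. The proof uses the rotation invariance of both the noise and the $\ell_2$ penalty, so other regularizers would need a different argument.

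\appendix
\section{Derivation of the formulae}\label{app}
Let $\hat s_1\ge\hat s_2\ge\cdots$ be the eigenvalues of $S$, with orthonormal eigenvectors $e_1,e_2,\dots$. Assume $n,d>k$. The data matrix has a density, so almost surely $\hat s_1>\dots>\hat s_{k+1}>0$.

\subsection{The minimizer at finite size}
In this subsection, $\tau$ stands for $\lambda d/n$.

\begin{lemma}\label{lem:min}
We have $\min\mathcal R-\mathcal R_0=\frac n2\sum_{l\le k}\min_q\varphi(q,\hat s_l)$. Every global minimizer, with ordered columns and suitable signs of the $e_l$, has the form
\[
\frac{\hat W_l}{\sqrt d}=\sqrt{\hat q_l}\,e_l,\qquad
\frac{\hat V_l}{\sqrt d}=\frac{\hat s_l\sqrt{\hat q_l}}{(\hat q_l+\beta)\hat s_l+\tau}\,e_l,\qquad
\hat D_{ll}=\frac\beta{\hat q_l+\beta},
\]
where $\hat q_l$ minimizes $\varphi(\cdot,\hat s_l)$.
\end{lemma}

\begin{proof}
Put $w=W/\sqrt d$ and $v=V/\sqrt d$. Evaluating the Gaussian expectations gives
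\[
\tfrac2n(\mathcal R-\mathcal R_0)=-2\tr[w^\top Sv]+\tr[(w^\top w+\beta)(v^\top Sv+D)]-\beta\log\det D-\beta k+\tau(\|w\|_F^2+\|v\|_F^2).
\]
The unique optimal $D$ has $D_{ll}=\beta/(\|w_l\|^2+\beta)$. Substituting it leaves
\[
F(w,v)=-2\tr[w^\top Sv]+\tr[(w^\top w+\beta)v^\top Sv]+\tau(\|w\|_F^2+\|v\|_F^2)+\beta\sum_l\log(1+\|w_l\|^2/\beta).
\]
Only the last term changes under $(w,v)\mapsto(wO,vO)$ with $O$ orthogonal. If $w^\top w$ is not diagonal, Hadamard's inequality shows that diagonalizing it strictly lowers $F$. So we need only consider $w_l=\sqrt{\hat q_l}\,u_l$ with orthonormal $u_l$ and $\hat q_1\ge\dots\ge\hat q_k\ge\hat q_{k+1}:=0$.

Now $F$ is a sum of convex quadratics in the separate columns $v_l$. They are minimized when $((\hat q_l+\beta)S+\tau)v_l=Sw_l$, and then
\[
F=\sum_l\Big(\beta\log(1+\hat q_l/\beta)+\tau\hat q_l-u_l^\top h(\hat q_l,S)u_l\Big).
\]
For $s>0$, the derivative
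\begin{equation}\label{eq:dh}
\partial_qh(q,s)=\frac{\beta s+\tau}{(q+\beta+\tau/s)^2}
\end{equation}
is positive and strictly increasing in $s$. Hence $\Delta_j(s)=h(\hat q_j,s)-h(\hat q_{j+1},s)$ is strictly increasing on $[0,\infty)$ if $\hat q_j>\hat q_{j+1}$, and is zero otherwise. By Ky Fan's inequality,
\[
\sum_lu_l^\top h(\hat q_l,S)u_l=\sum_{j\le k}\sum_{l\le j}u_l^\top\Delta_j(S)u_l\le\sum_{j\le k}\sum_{l\le j}\Delta_j(\hat s_l)=\sum_lh(\hat q_l,\hat s_l).
\]
Thus $F\ge\sum_l\varphi(\hat q_l,\hat s_l)\ge\sum_l\min_q\varphi(q,\hat s_l)$. The scalar minima exist because $h(q,s)\le s$, and taking $u_l=e_l$ with minimizing amplitudes attains the bound.

At a global minimizer both inequalities are equalities. In particular each $\hat q_l$ minimizes $\varphi(\cdot,\hat s_l)$. By Eq.~\eqref{eq:dh}, one number cannot be a critical point of $\varphi(\cdot,s)$ for two values of $s$, so the positive $\hat q_l$ are distinct. The equality case of Ky Fan's inequality now gives $\spn(u_1,\dots,u_j)=\spn(e_1,\dots,e_j)$ whenever $\hat q_j>0$. Hence $u_j=\pm e_j$ for all such $j$.
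\end{proof}

\subsection{Leading eigenvalues and overlaps}
\begin{lemma}\label{lem:spec}
For $l,j\le k$, we have $\hat s_l\to s_l$ and $e_l^\top UU^\top e_j\to\delta_{lj}\mu_l^2$. Moreover, $\hat s_1$ is uniformly integrable.
\end{lemma}

\begin{proof}
\emph{Bidiagonal form.} Write $p=k^*$, and choose coordinates in which $U$ consists of the first $p$ basis vectors. Then $S=\eta XX^\top$ with $X=[x^1\cdots x^n]/\sqrt{n\eta}$. The Gram matrix of the first $p$ rows of $X$ tends to $(1+\theta)I_p$ by the law of large numbers. The other entries are i.i.d.\ $\mathcal N(0,1/n)$, independent of those rows.

Split the rows and the columns into consecutive groups of size $p$, the last groups possibly smaller. For $j=1,2,\dots$, until the rows or columns run out, apply two orthogonal transformations.
\begin{itemize}
\item Rotate the column groups $\ge j$ so that, within them, row group $j$ is supported on column group $j$. Call this block $L_j$.
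\item Rotate the row groups $>j$ so that, within them, column group $j$ is supported on row group $j+1$. Call this block $K_j$.
\end{itemize}
By polar decomposition, each $p\times p$ block can be taken to be the positive square root of the Gram matrix of the strip it replaces. Each rotation preserves the earlier zeros and depends only on its strip. The part of $X$ not yet examined therefore stays i.i.d.\ Gaussian. The row rotations fix $U$. In the new coordinates, for $u=(u_1,u_2,\dots)$ split into groups,
\begin{equation}\label{eq:bidiag}
(X^\top u)_j=L_j^\top u_j+K_j^\top u_{j+1},
\end{equation}
where absent blocks are zero. The law of large numbers gives, for each fixed $j$,
\[
L_1\to\sqrt{1+\theta}\,I_p,\qquad L_j\to I_p\quad(j\ge2),\qquad K_j\to\alpha^{-1/2}I_p .
\]
Each Gaussian strip is distributed as a submatrix of a $p\times n$ or $d\times p$ matrix of i.i.d.\ $\mathcal N(0,1/n)$ entries. The entries of the $p\times p$ Gram matrix of such a matrix have fourth central moments $O(n^{-2})$. Summing over the $O(n)$ blocks gives
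\begin{equation}\label{eq:max}
\E\max_{j\ge2}(\|L_j\|^2-1)_+^4+\E\max_j(\|K_j\|^2-d/n)_+^4=O(1/n).
\end{equation}
Also, $\|L_1\|^2$ is at most an average of i.i.d.\ integrable variables. Hence $\hat s_1\le\eta(\max_j\|L_j\|+\max_j\|K_j\|)^2$ is uniformly integrable.

\emph{Upper bound.} Let $u$ be a unit vector and $x=\|U^\top u\|^2=\|u_1\|^2$. By Eq.~\eqref{eq:max}, the sequences $(L_j^\top u_j)_j$ and $(K_j^\top u_{j+1})_j$ have norms at most $\sqrt{1+\theta x}+o(1)$ and $\sqrt{(1-x)/\alpha}+o(1)$. The triangle inequality gives, uniformly in $u$,
\begin{equation}\label{eq:key}
u^\top Su\le\Lambda(\|U^\top u\|^2)+o(1).
\end{equation}
So $\hat s_1\le\Lambda(x_*)+o(1)$. Restricting to $U^\top u=0$ gives $\hat s_{p+1}\le\Lambda(0)+o(1)$.

\emph{Lower bound.} Take a finitely supported unit sequence $a$, a unit vector $z\in\R^p$, and $u_j=a_jz$. By Eq.~\eqref{eq:bidiag}, uniformly in $z$,
\[
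u^\top Su\to\eta\|a'+\alpha^{-1/2}a''\|^2,\qquad a'=(\sqrt{1+\theta}\,a_1,a_2,a_3,\dots),\quad a''=(a_2,a_3,\dots).
\]
Given $x\in(0,1)$, let $a_1=\sqrt x$ and $a_j=\sqrt{(1+\theta)x}\,\kappa^{j-1}$ for $j\ge2$, with $\kappa\in(0,1)$ chosen so that $\|a\|=1$. Then $a''=\kappa a'$, so the triangle inequality is an equality and the right-hand side is $\Lambda(x)$. Truncate and renormalize $a$. As $z$ varies, $u$ covers the unit sphere of a $p$-dimensional subspace. Taking longer truncations and then $x\to x_*$ shows that $\hat s_p\ge\Lambda(x_*)-o(1)$.

Next let $a$ equal $J^{-1/2}$ on $J$ consecutive indices larger than $1$. The right-hand side is then at least $(1-1/J)\Lambda(0)$. Take $k$ such sequences with gaps between their supports. The vectors $u$ are orthogonal, and so are their images $X^\top u$. Since $J$ is arbitrary, $\hat s_k\ge\Lambda(0)-o(1)$. This proves the eigenvalue limits.

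\emph{Overlaps.} Let $\mathcal H=\spn(e_1,\dots,e_p)$ if $x_*>0$, and $\mathcal H=\spn(e_1,\dots,e_k)$ if $x_*=0$. Every unit $u\in\mathcal H$ has $u^\top Su\ge\Lambda(x_*)-o(1)$. Since $x_*$ is the unique maximizer of $\Lambda$, Eq.~\eqref{eq:key} forces $\|U^\top u\|^2\to x_*$ uniformly over these $u$. Polarization gives the overlap limits within $\mathcal H$.

It remains to show $U^\top e_l\to0$ when $x_*>0$ and $p<l\le k$. With probability tending to one, $U^\top:\mathcal H\to\R^p$ has an inverse of norm at most $2/\sqrt{x_*}$. So there is a bounded $u\in\mathcal H$ with $U^\top u=U^\top e_l$. Applying Eq.~\eqref{eq:key} in the direction $e_l-u$, which is orthogonal to $U$, gives
\[
\Lambda(0)+\Lambda(x_*)\|u\|^2\le\Lambda(0)(1+\|u\|^2)+o(1).
\]
As $\Lambda(x_*)>\Lambda(0)$, we get $\|u\|\to0$, and hence $U^\top e_l\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:conv}
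Let $q>0$ minimize $\varphi(\cdot,s)$, and put $t=q+\beta$. By Eq.~\eqref{eq:dh}, the condition $\partial_q\varphi=0$ implies $\beta t+\tau t^2\le\beta s+\tau$. Thus every minimizer has $q\le\max(s,1)$. Since $\varphi$ is continuous in $(q,s,\tau)$ for $s>0$, its minimum value is continuous in $(s,\tau)$, and limits of minimizers are minimizers. By Lemma~\ref{lem:spec}, $\hat q_l$ therefore approaches the set of minimizers of $\varphi(\cdot,s_l)$.

If $x_*>0$, apply Gram--Schmidt to the vectors $U^\top e_l$, $l\le\min(k,k^*)$, and complete the result to the columns of an orthogonal matrix $O$. If $x_*=0$, take $O=I$. Lemma~\ref{lem:spec} gives $(e_l^\top UO)_{l^*}\to\delta_{ll^*}\mu_l$. Substituting in Lemma~\ref{lem:min} proves the assertions about $G_d$, $\psi_d$ and $(\min\mathcal R-\mathcal R_0)/d$ in probability. All three are bounded by a constant times $1+\hat s_1$, so the convergence holds in $L^1$.

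Finally, let $Q_d$ and $m_d$ be the decoder blocks of $G_d$ and $\psi_d$. Expanding the square gives
\[
\varepsilon_g=k^*\rho-2\sqrt\rho\sum_{l\le\min(k,k^*)}\E(m_d)_{ll}+\E\tr Q_d .
\]
The limits $m$ and $Q$ are diagonal, so Eq.~\eqref{eq:eg} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:saddle}
\paragraph{Saddle-point equations}
Stationarity in $\hat g,\hat\psi,\hat G$ says that $g$ is invertible and, with $P=g^{-1}$,
\begin{equation}\label{eq:hats}
\hat G=P-\lambda,\qquad\hat\psi=P\psi,\qquad\hat g=P(G-\psi\psi^\top)P .
\end{equation}
To differentiate in $g,\psi,G$, note that
\[
T=(A^{-1}-g)^{-1},\qquad A^{-1}=\frac1\eta\begin{pmatrix}Q+\beta&I_k\\I_k&0\end{pmatrix},\qquad
\mathrm dT=T\big(\mathrm dg-\eta^{-1}\diag(\mathrm dQ,0)\big)T .
\]
Given Eq.~\eqref{eq:hats}, the remaining conditions are therefore
\begin{equation}\label{eq:saddle}
P(G-\psi\psi^\top)P=\alpha T\Gamma T,\qquad P\psi=\alpha\theta T\psi,\qquad P+\alpha T=\alpha\diag(N+\tau,\tau I_k).
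\end{equation}
Here $N=\eta^{-1}(T\Gamma T)_{11}+\diag(\beta/(Q_{ll}+\beta))$, and the subscript denotes the upper-left $k\times k$ block.

At the point of Eq.~\eqref{eq:sol}, the matrices $G$, $\psi\psi^\top$ and $A$ are direct sums of $2\times2$ blocks on the coordinate pairs $(l,k+l)$. We seek $P$ of the same form, so we fix $l$ and drop it from the notation. With $y=(\sqrt q,r)^\top$, the blocks are $G=yy^\top$, $\psi=\mu y$ and $\Gamma=(1+\theta\mu^2)yy^\top$.

Put $\xi=\alpha\theta$ if $\mu>0$, and $\xi=\sqrt\alpha$ if $\mu=0$. The formulae for $x_*$ and $s$ give, in both cases,
\begin{equation}\label{eq:xi}
(1-\mu^2)\xi^2=\alpha(1+\theta\mu^2),\qquad \frac s\eta=(1+\theta\mu^2)(1+1/\xi)^2=\frac{(1+\xi)(1+\alpha/\xi)}\alpha .
\end{equation}
Let $M=\diag(sr^2+\beta/t+\tau,\ \tau)$. It suffices to find a symmetric invertible $P$ for which $T$ is defined and
\begin{equation}\label{eq:goal}
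Py=(1+\xi)Ay,\qquad Ty=(1+1/\xi)Ay,\qquad P+\alpha T=\alpha M .
\end{equation}
Indeed, then $Py=\xi Ty$. The first two conditions of Eq.~\eqref{eq:saddle} follow from the first identity of Eq.~\eqref{eq:xi} and from $\mu\xi=\mu\alpha\theta$. Since $(Ay)_1=\eta r$, Eq.~\eqref{eq:xi} also gives $N=sr^2+\beta/t$, so the third condition holds.

\paragraph{Solution of one block}
The expression in braces in Eq.~\eqref{eq:phi} is stationary in $(\sqrt q,r)$ at $y$, including when $y=0$. Written out, this says
\begin{equation}\label{eq:foc}
My=(s/\eta)Ay .
\end{equation}
The matrix $C=\alpha A^{-1}M$ has positive trace and nonpositive determinant. Its eigenvalues thus satisfy $\gamma_+>0\ge\gamma_-$, and $\gamma_-=0$ only if $\lambda=0$.

If $q>0$, Eq.~\eqref{eq:foc} shows that $\gamma_+=\alpha s/\eta$, with eigenvector $y$. If $q=0$, the characteristic polynomial of $\eta C/\alpha$ is $z^2-(1+\tau)(\beta z+\tau)$. It is nonpositive at $z=s$, because $\partial_q\varphi(0,s)=1+\tau-s^2/(\beta s+\tau)\ge0$. In both cases
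\[
\gamma_+\ge\alpha s/\eta\ge\alpha\Lambda(0)/\eta=(1+\sqrt\alpha)^2 .
\]
Consequently $|\gamma_\pm-1-\alpha|\ge2\sqrt\alpha$, and the quadratic equations
\[
(1+\xi_\pm)(1+\alpha/\xi_\pm)=\gamma_\pm
\]
have real nonzero roots. When $q>0$ we take $\xi_+=\xi$, as Eq.~\eqref{eq:xi} permits. The root $-1$ occurs only for $\gamma_-=0$, and the other root is then $-\alpha$. Since $(\lambda,\alpha)\ne(0,1)$, we can choose $\xi_\pm\ne-1$.

Let $\Xi$ be the linear combination of $I$ and $C$ that has eigenvalue $\xi_\pm$ where $C$ has eigenvalue $\gamma_\pm$. Set
\[
P=A(I+\Xi).
\]
This matrix is invertible. It is symmetric because it is a linear combination of $A$ and $M$. Moreover,
\[
T=(A^{-1}-P^{-1})^{-1}=A(I+\Xi^{-1}),\qquad P+\alpha T=A(I+\Xi)(I+\alpha\Xi^{-1})=AC=\alpha M .
\]
As $\Xi y=\xi y$, all of Eq.~\eqref{eq:goal} holds.

\paragraph{Free-energy density}
Substituting Eq.~\eqref{eq:hats} in Eq.~\eqref{eq:Phi} gives
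\[
\Phi=\lambda\tr G-\tr[(P+\alpha T)G]+\tr[\psi^\top(P-\alpha\theta T)\psi]+\alpha\beta\sum_l\log(t_l/\beta).
\]
The third term vanishes by Eq.~\eqref{eq:saddle}. By Eq.~\eqref{eq:foc}, $y^\top My=s(2\sqrt q\,r-tr^2)$. Each block therefore contributes $\alpha\big(\tau\|y\|^2-y^\top My+\beta\log(t/\beta)\big)=\alpha\varphi(q,s)$, and $\Phi=2f$.

\paragraph{Case $(\lambda,\alpha)=(0,1)$}
At any stationary point, the last condition of Eq.~\eqref{eq:saddle} would equate the invertible matrix $P+T=P(P-A)^{-1}P$ with the singular matrix $\diag(N,0)$. So there is none. The minimizers $q_l$ are unique at $\lambda=0$, so the continuity shown in Appendix~\ref{app:conv} gives the limit as $\lambda\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor:rd}}
With $w=\hat W/\sqrt d$ and $v=\hat V/\sqrt d$,
\[
2\,\mathsf{Rate}=\tr[v^\top Sv+\hat D]-\log\det\hat D-k,\qquad
2(\mathsf{Dist}-\mathsf{Dist}_0)=\tr[w^\top w(v^\top Sv+\hat D)]-2\tr[w^\top Sv].
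\]
On fresh data, $S$ is replaced by $\eta I+\rho UU^\top$. Lemmas~\ref{lem:min} and~\ref{lem:spec} give the stated limits. Besides $Q$, these involve only the blocks $s_ly_ly_l^\top$ of $\eta A^{-1}T\Gamma TA^{-1}$ or, on fresh data, the blocks $(\eta+\rho\mu_l^2)y_ly_l^\top$ of $\eta\Gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:scalar}}
With $t=q+\beta$, Eq.~\eqref{eq:dh} shows that $\partial_q\varphi$ has the sign of
\[
(\beta/t+\tau)(t+\tau/s)^2-\beta s-\tau .
\]
For $\tau=0$ this equals $\beta(t-s)$, which proves the last assertion. In general it is a nonconstant convex rational function of $t>0$, so it passes from negative to positive at most once. Hence $\varphi(\cdot,s)$ has at most one positive local minimizer.

We have $\varphi(0,s)=0$. For fixed $q>0$, the value $\varphi(q,s)$ is strictly decreasing in $s$ and tends to $-\infty$. It is positive for $s\le\beta$, since it is at least its value at $\tau=0$. Thus $s_c=\inf\{s:\min_q\varphi(q,s)<0\}$ has the stated properties. \qed

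\end{document}
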